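# Mean field theory for single-neuron tuning curves in a balanced hypercolumn with noisy input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an individual neuron in the balanced hypercolumn of Lerchner, Sterner, Hertz and Ahmadi has a tuning curve at all: is its rate the same on every trial, and is it continuous in the stimulus orientation? We study the stationary mean-field equations for leaky integrate-and-fire neurons and a continuum of columns. The external input is tuned more weakly than the connections and contains white noise of any positive intensity. We prove that the self-consistent colored-noise equations have a solution for all nonzero synaptic strengths that give positive balanced rates. Every solution has bounded spike-train spectra, so the Fano factor cannot diverge at a finite synaptic strength. Every solution also determines a unique distribution of single-neuron tuning curves, and these curves are almost surely absolutely continuous. The color of the noise is essential. If the recurrent noise is approximated as white, the tuning curves become discontinuous in mean square for strong synapses and high contrast.

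## 1. Introduction

A cell in primary visual cortex answers repeated presentations of a grating with very different spike trains. Its mean rate nevertheless traces out a tuning curve that can be measured again and interpolated between orientations. Balanced networks account for the first observation [3, 4]. Lerchner *et al.* [1] extended their mean field theory to an orientation hypercolumn of integrate-and-fire neurons, with the temporal correlations of the input determined self-consistently. They solved the equations numerically and displayed tuning curves of individual neurons, each distorted by the random connectivity.

The second observation is not automatic in such a model. The distortion of one neuron's curve comes from a random sum of its afferents' curves, which are distorted in turn. If the gain of this loop exceeds 1, an arbitrarily small rotation of the stimulus can reshuffle the individual rates while the population curve stays smooth. The curves in [1] were drawn by holding one random number per source column fixed across stimuli, which presupposes that this does not happen.

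The same loop amplifies slow noise, so the question is tied to whether the Fano factor can become infinite. For perfect integrators it does so at a critical coupling [5]. For leaky neurons, a transition was proposed on the basis of the white-noise rate function [6] and has been disputed [7].

Here we settle both questions for the stationary mean-field equations, when the external input contains white noise of any positive intensity. Self-consistent solutions exist, and all of them have finite Fano factors (Theorem 1). The loop gain is bounded below 1 by an explicit function of the Fano factor, and the tuning curves are reproducible and continuous (Theorem 2). The white-noise approximation predicts discontinuous curves for strong synapses and high contrast (Theorem 3).

## 2. Model and Methods

We measure time in units of the membrane time constant. A neuron obeys $\dot u=-u+I(t)$, and on reaching 1 it spikes and is reset to 0. For a test function $f$ (bounded, with compact support), let $N(f)$ be the sum of $f$ over the spike times, $I(f)=\int fI\,dt$, and $\|f\|^2=\int f^2dt$. We write $y_\pm=\max(\pm y,0)$.

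Column populations are labeled $\alpha=(a,\theta)$, where $a=1,2$ distinguishes excitatory from inhibitory cells and $\theta\in\mathbb R/\pi\mathbb Z$. For a stimulus of orientation $\theta_0$, put $x=\cos2(\theta-\theta_0)$. We write $\langle h\rangle_a=\int h_{a\theta}\,d\theta/\pi$ and

$$(\mathcal Kh)_{a\theta}=\sum_{b=1}^2G_{ab}\int\frac{d\theta'}{\pi}\bigl(1+\gamma\cos2(\theta-\theta')\bigr)h_{b\theta'}. \tag{1}$$

Here $G_{ab}>0$ is the squared synaptic strength $J_{ab}^2$ of [1], including its dilution factor.

The external input is tuned as $1+\epsilon x$, and we assume $0<\epsilon<\gamma<1$. In [1] this input is constant in time. We include its temporal fluctuations as in Equation (42) of [2], that is, as white noise of intensity $D_\alpha=D_a(1+\epsilon x)$ with $D_a>0$.

### Mean field theory

Stationary covariances are described by even spectral measures $\mu$, through the quadratic forms $\mu[f]=\int|\hat f|^2d\mu/2\pi$. Inequalities between such measures are equivalent to inequalities between their forms. A constant $M$ stands for the flat spectrum, with form $M\|f\|^2$.

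We call a current *admissible*, with parameters $(m,v,\sigma)$, if:

- $I=\dot V+V$, where $V$ is a stationary Gaussian process with mean $m$, variance at most $v$, and $E(V_t-V_0)^2\le2v|t|$;
- the spectral measure of $I$ is at least $\sigma^2>0$.

Section 3 constructs the stationary response to such a current. Let $r_\alpha$ be the rate of the response to $I_\alpha$. Self-consistency of the fluctuations means

$$\operatorname{Var}I_\alpha(f)=D_\alpha\|f\|^2+\bigl(\mathcal K\,EN(f)^2\bigr)_\alpha . \tag{2}$$

We make no assumption that correlations decay.

Split $I_\alpha=m_\alpha+\zeta_\alpha+\xi_\alpha(t)$ into its mean and two independent Gaussian parts. The static part $\zeta_\alpha$ has variance $q_\alpha$. The dynamic part $\xi_\alpha$ has a spectral measure $S_\alpha$ with no atom at $\omega=0$. Let $R_\alpha(z)$ be the rate when $\zeta_\alpha=z$. The mean output spectrum and the Fano factor of the column population are

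$$\Sigma_\alpha[f]=E\operatorname{Var}(N(f)\mid\zeta_\alpha),\qquad F_\alpha(T)=\frac{\Sigma_\alpha[1_{[0,T]}]}{r_\alpha T}.$$

Since $EN(f)^2=ER(\zeta)^2(\int f)^2+\Sigma[f]$, Equation (2) implies

$$S=D+\mathcal K\Sigma\qquad\text{on }\omega\ne0. \tag{3}$$

### The balance condition

Cancellation of the large mean currents requires

$$\langle r\rangle_a=\bar r_a,\qquad\langle xr\rangle_a=x_*\bar r_a,\qquad x_*=\epsilon/\gamma . \tag{4}$$

In the notation of [1], $\bar r=-\hat{\mathsf J}^{-1}\hat I^{\rm ext}$, and we assume $\bar r_a>0$. Our assumption $\epsilon<\gamma$ is necessary for (4). The residual mean current has the same harmonics as the input and the connectivity, so $m_\alpha=m_{a,0}+m_{a,2}x$.

A *solution* is a family of admissible currents, even in $\theta-\theta_0$ and with means of this form, that satisfies (2) and (4). No ansatz is made for the shape of $r_\alpha$.

### Single-neuron tuning curves

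A superscript $\phi$ denotes a given solution rotated to $\theta_0=\phi$. A neuron's static input is a weighted sum of presynaptic rates, with the same random weights for every stimulus. In mean field theory it is therefore a centered Gaussian process $\zeta_\alpha(\phi)$. The dynamic noises of different trials are taken to be independent. The tuning curve is $\rho_\alpha(\phi)=R_\alpha^\phi(\zeta_\alpha(\phi))$, and the covariance $Q_\alpha$ of $\zeta_\alpha$ must obey

$$Q(\phi,\psi)=\mathcal K\,E[\rho(\phi)\rho(\psi)],\qquad Q(\phi,\phi)=q^\phi. \tag{5}$$

This is the standard two-replica closure (compare [8] for binary neurons). The prescription of [1] corresponds to replacing the right-hand side of the first equation by its Cauchy–Schwarz bound. With $\phi=\psi$, the first equation also governs the covariance between two trials with the same stimulus.

The *loop gain* $\lambda$ is the spectral radius of $h\mapsto\mathcal K(gh)$, where $g_\alpha=ER_\alpha'(\zeta_\alpha)^2$. Lemma 6 shows that $R_\alpha$ is Lipschitz.

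## 3. Analytical procedure

A neuron driven by colored noise is not Markovian. We therefore condition on all of the input except a white component, and use estimates that hold for every path of the remainder.

### Comparison of spike counts

Start a neuron below threshold at time $t_0$. Let $N_t$ be its spike count, and let $U$ be the potential it would have without a threshold. The filtered spike train is $w_t=U_t-u_t=\int_{t_0}^te^{-(t-s)}dN_s$. The continuous variable $\ell=u+N$ satisfies

$$\ell_t=U_t+\int_{t_0}^te^{-(t-s)}N_s\,ds,\qquad N_t=\Bigl\lfloor\max_{s\le t}\ell_s\Bigr\rfloor_+ . \tag{6}$$

**Lemma 1.** *Suppose $U_t\le U'_t+Ke^{-(t-t_1)}1_{t\ge t_1}$ for an integer $K\ge0$ and some $t_1\ge t_0$. Then $N_t\le N'_t+K1_{t\ge t_1}$.*

*Proof.* If $t$ were the first violation, the first equation of (6) would give $\ell_s\le\ell'_s+K1_{s\ge t_1}$ for all $s\le t$. The second equation then excludes a violation at $t$. ∎

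We have $u<1$, and $w_t\ge e^{-(t-s)}w_s$ for $t\ge s$. Just after a spike, $w=U$. With $W_t=\sup_{s\le t}e^{-(t-s)}(U_s-1)_+$, it follows that

$$W_t\le w_t\le W_t+1,\qquad w_t\le\sup_{s\le t}e^{-(t-s)}(U_s)_+ . \tag{7}$$

### Loss of memory

**Lemma 2.** *Let $I=Y+\sigma\dot B$, where $B$ is Brownian motion and $Y$ is the derivative of any continuous function. The laws of $u_t$ started from $u_0$ and $u_0'$ differ in total variation by at most $C(1+|u_0-u_0'|)e^{-4\kappa t}$. The constants $C,\kappa>0$ depend only on $\sigma$.*

*Proof.* Suppose $d=u_0-u_0'\ge0$. For $j=0,\dots,\lceil d\rceil$ define

$$\ell^j_t=\ell_t-(1-t)d-tj,\qquad N^j_t=\Bigl\lfloor\max_{s\le t}\ell^j_s\Bigr\rfloor_+,\qquad u^j=\ell^j-N^j\qquad(0\le t\le1).$$

Then $0\le N-N^j\le\lceil d\rceil$. Moreover, $u^j$ is a neuron started from $u_0'$ that receives the additional current $u^j-u+d-j$. This current is adapted and bounded by $2\lceil d\rceil$.

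The integer $j+N_1^j$ is at most $N_1$ for $j=0$ and at least $N_1$ for $j=\lceil d\rceil$. It increases by at most 1 at each step, so it equals $N_1$ for some $j$. For that $j$ we have $u_1^j=u_1$. Girsanov's theorem and Cauchy–Schwarz now give, for every Borel set $A$,

$$P(u_1\in A)\le\sum_jP(u_1^j\in A)\le C_d\,P(u_1'\in A)^{1/2}.$$

For bounded $d$, the total variation distance at time 1 is thus at most $1-p$, with $p>0$ independent of $Y$.

Next take any coupling of the two Brownian motions. Then $U_t-U_t'=de^{-t}+Z_t$, where $Z^*=\max_{[0,1]}|Z|$ has bounded mean. Hence $-Z^*\le W_1-W_1'\le d/e+Z^*$, and (7) gives $E|u_1-u_1'|\le d/e+C_0$. This holds in particular for a maximal coupling of $u_1$ and $u_1'$.

We finish as in Hairer and Mattingly's proof of Harris' theorem [9]. Choose $p$ for the range $d\le4C_0$. Checking $d\le4C_0$ and $d>4C_0$ separately shows that maximal coupling contracts the mean of $1_{u\ne u'}(2C_0/p+|u-u'|)$ by a fixed factor per unit time. ∎

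An admissible current can be written as $Y+\sigma\dot B$ with $Y$ independent of $B$. The maximum of $|V|$ over a unit interval has Gaussian tails. By (7), so do the maximum of $|u|$ and the spike count over a unit interval, uniformly in $t_0$ and in initial values in $[-1,0]$.

Applying Lemma 2 conditionally on $Y$, we see that the joint law of input and output converges as $t_0\to-\infty$. The limit is the *stationary response*. Given $Y$, it is a Markov process. It satisfies $u=V-w$, $r=Ew_0$, and (7) with $V$ in place of $U$.

The variable $\sup_{s\le0}e^{s/2}|V_s-m|/\sqrt v$ has universally bounded moments. Also $(V_s)_+\le(V_s-m)^2/4|m|$ when $m<0$. Therefore, with a universal constant $C$,

$$(m-1)_+\le r\le(Ew_0^3)^{1/3}\le m_++C\sqrt v,\qquad r\,m_-\le Cv. \tag{8}$$

### Transfer of noise

In this subsection, constants depend only on $\sigma$ and on bounds for $|m|$ and $v$. We write $f_j=f1_{[j,j+1)}$. Define the random response function $\chi f\in L^2(\mathbb R)$ by

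$$\int(\chi f)h\,dt=\sigma^{-1}E\Bigl[N(f)\int h\,dB\Bigm|Y\Bigr].$$

**Lemma 3.** *If $f$ is supported in a unit interval, then $EN(f)^2\le C\|f\|^2$. For every test function $f$ and every $\kappa$-Lipschitz function $\varphi$,*

$$E\operatorname{Var}(N(f)\mid Y)\le C\|f\|^2,\qquad E\|e^\varphi\chi f\|^2\le C\|e^\varphi f\|^2. \tag{9}$$

*Proof.* Let $f=f_j$ and $k\le j$. Let $u'$ be a conditionally independent copy of $u$ given $Y$. Let $Z_t$ be the supremum of $1+|u|+|u'|$ over $[t-j+k-1,\,t-j+k]$. By Cauchy–Schwarz,

$$(1+|u_k|+|u'_k|)N(f)^2\le\int f(t)^2\,Z_t\,N([t-1,t+1])\,dN_t .$$

The random measure on the right is stationary, with intensity bounded independently of $j-k$. The left side therefore has mean at most $C\|f\|^2$. This proves the first claim.

Let $P,P'$ be the laws of $u_j,u_j'$ given $(Y,u_k,u_k')$, and let $H(u)=E[N(f)\mid Y,u_j=u]$. Then

$$|PH-P'H|^2\le2\,d_{\rm TV}(P,P')\,(PH^2+P'H^2).$$

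Lemma 2 and the preceding bound give

$$E\bigl(E[N(f)\mid\mathcal F_k]-E[N(f)\mid Y]\bigr)^2\le Ce^{-4\kappa(j-k)}\|f\|^2,$$

where $\mathcal F_k$ is generated by $Y$ and by $u$ and the Brownian increments up to time $k$.

For general $f$, the martingale differences $\Delta_k=E[N(f)\mid\mathcal F_{k+1}]-E[N(f)\mid\mathcal F_k]$ thus sum to $N(f)-E[N(f)\mid Y]$ and obey

$$(E\Delta_k^2)^{1/2}\le C\sum_{j\ge k}e^{-2\kappa(j-k)}\|f_j\|.$$

Bessel's inequality gives $E\|(\chi f)_k\|^2\le\sigma^{-2}E\Delta_k^2$. Both bounds in (9) now follow from Young's convolution inequality. ∎

Let $\|\mu\|_*$ be the supremum of $\mu[f]$ over $f$ supported in a unit interval with $\|f\|=1$. This can be finite even when $\mu$ is singular. For any $h$,

$$\mu[h]^{1/2}\le\|\mu\|_*^{1/2}\sum_j\|h_j\|. \tag{10}$$

**Lemma 4.** *Let $I=m+\zeta+\xi$ be admissible, with $\|S\|_*<\infty$. Split $S=\nu+\mu$, where $\nu\ge0$ and $\sigma^2\le\mu\le M$. Write $\xi=Y_1+Y_2+\sigma\dot B$ with independent terms, where $Y_1$ has spectrum $\nu$, and put $\bar\chi f=E[\chi f\mid\zeta,Y_1]$. Then*

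$$E\mu[\bar\chi f]\le\Sigma[f]\le E\nu[\bar\chi f]+CM\|f\|^2. \tag{11}$$

*If $\nu=0$, then for almost every value $z$ of $\zeta$, $\bar\chi$ is a bounded Fourier multiplier that is continuous at $\omega=0$, with value $R'(z)$ there.*

*Proof.* First start the neuron at a finite time $t_0$. Then $X=N(f)$ is a square-integrable function of the input on a bounded interval, where all the covariance forms are bounded. We claim that

$$\begin{aligned}
E\operatorname{Var}(X\mid\zeta,Y_1)&\ge E\mu[\bar\chi f],\\
E\operatorname{Var}\bigl(E[X\mid Y]\bigm|\zeta,Y_1\bigr)&\le M\,E\|\chi f\|^2,\\
E\operatorname{Var}\bigl(E[X\mid\zeta,Y_1]\bigm|\zeta\bigr)&\le E\nu[\bar\chi f].
\end{aligned}$$

If $X$ is replaced by a smooth function of finitely many $I(h)$, Gaussian integration by parts identifies $\chi f$ with $E[\nabla X\mid Y]$. The first line is then Bessel's inequality for the projection on linear functionals of $Y_2+\sigma\dot B$. The other two lines are the Gaussian Poincaré inequality. Every term is continuous in $X\in L^2$, so the claim follows by density.

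Now let $t_0\to-\infty$. By Lemma 2, the started and stationary neurons can be coupled to agree after any fixed time, with probability tending to 1. With the moment bounds, this gives convergence of the conditional variances, and of each block $(\chi f)_k$ in mean square. For fixed bounded $f$, the proof of Lemma 3 also applies to the started neuron, with the moment bounds replacing stationarity. The blocks therefore decay exponentially, uniformly in $t_0$, and by (10) the three inequalities pass to the limit. The variance decomposition and (9) give (11).

If $\nu=0$, then for fixed $z$ the operator $\bar\chi$ is deterministic, bounded and translation invariant. It maps $1_{[0,1]}$ into $L^1$, so its multiplier is continuous at 0. For the started neuron, the Cameron–Martin formula gives $\partial_zE[N(f)\mid\zeta=z]=\int\bar\chi f\,dt$. Integrating over $z$ and taking the same limit identifies the value at 0. ∎

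## 4. Results

We first treat the firing statistics, then the tuning of individual neurons, and finally the white-noise approximation. Throughout, $0<\epsilon<\gamma<1$, and $G_{ab}$, $\bar r_a$ and $D_a$ are positive.

### 4.1 Irregularity of the firing

**Theorem 1.** *A solution exists. For every solution, $S_\alpha$ and $\Sigma_\alpha$ have bounded densities, $q=\mathcal K\,ER(\zeta)^2$, and $\sup_{\alpha,T}F_\alpha(T)<\infty$. The bounds are uniform over columns, over solutions, and over compact sets of parameters.*

Existence rests on the fact that balance makes the output variance grow sublinearly with the input variance.

**Lemma 5.** *Suppose the currents of population $a$ are admissible with a common $v\ge(1+\bar r_a)^2$, have means affine in $x$, and satisfy (4). Then $\langle Ew_0^2\rangle_a\le C\bar r_a^{1/2}v^{3/4}$, where $C$ depends only on $x_*$.*

*Proof.* Write $m=m^*-b|x-x_0|$, with $b\ge0$ and $x_0=\pm1$. Suppose $m^*>A\sqrt v$ for a large constant $A$.

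By (8), $r\ge m^*/4$ wherever $m\ge m^*/2$. This set therefore has angular measure at most $4\bar r_a/m^*$. The set $|x-x_0|\le t$ has measure at least $\sqrt t/3$ for $t\le2$, so $b\ge m^{*3}/(288\bar r_a^2)$.

Put $\eta=(1-x_*)/2$. Where $|x-x_0|\ge\eta$, we then have $m_-\ge m^{*3}/(C\bar r_a^2)$, and (8) gives $r\le C\bar r_a/A^3$. Thus (4) yields

$$2\eta\bar r_a\le\langle|x-x_0|r\rangle_a\le\eta\bar r_a+2C\bar r_a/A^3,$$

which is false for large $A$. Hence $m^*\le A\sqrt v$. The lemma follows from (8) and $\langle Ew_0^2\rangle_a^2\le\langle Ew_0\rangle_a\langle Ew_0^3\rangle_a$. ∎

*Proof of existence.* In terms of $V$ and $w$, Equation (2) reads

$$\operatorname{Cov}(V_0,V_t)_\alpha=\tfrac12D_\alpha e^{-|t|}+\sum_{b,\pm}G_{ab}(1\pm\gamma x)\Gamma_b^\pm(t),\qquad\Gamma_b^\pm(t)=\Bigl\langle\tfrac{1\pm x}2Ew_0w_t\Bigr\rangle_b. \tag{12}$$

Let $\mathcal C$ be the set of quadruples of even positive-definite functions with

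$$\Gamma_b^\pm(0)\le v_0,\qquad\Gamma_b^\pm(t)\ge e^{-|t|}\Gamma_b^\pm(0),\qquad\Gamma_b^++\Gamma_b^--\bar r_b^2\ \text{ positive definite}.$$

This set is convex, and compact under locally uniform convergence. Through the first equation of (12), each element defines admissible currents with $v\le Cv_0$, for large $v_0$.

The moments $Ew_0$ and $Ew_0w_t$ are continuous in $(\Gamma,x,m)$. By Lemma 2 and the moment bounds, it suffices to check this for a neuron started at a finite time, with $u_{t_0}$ uniform on $[-1,0]$. The input paths converge in law and can be coupled to converge locally uniformly. By Lemma 1, the approximating counts lie between the limiting counts with initial values $u_{t_0}\pm\delta$, where $\delta\to0$. Each count is monotone in the initial value, hence continuous at almost every initial value. This proves the continuity.

The rate $r(x,m)$ is nondecreasing in $m$ by Lemma 1. It is strictly increasing, because the last condition on $\mathcal C$ supplies a static Gaussian component. Equations (4) are therefore the critical point equations of the strictly convex function

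$$\Bigl\langle\int_0^{m_{a,0}+m_{a,2}x}r(x,y)\,dy\Bigr\rangle_a-\bar r_a(m_{a,0}+m_{a,2}x_*).$$

By (8), this function grows quadratically along any ray on which $m$ is positive somewhere. On every other ray $m(x_*)<0$, and the function grows linearly. It thus has a unique minimizer, which depends continuously on $\Gamma$ and on the parameters.

With this choice of means, the second equation of (12) defines a continuous map on $\mathcal C$. It preserves the second condition because $w_t\ge e^{-t}w_0$ for $t\ge0$, and the third because $\langle r^2\rangle_b\ge\bar r_b^2$. By Lemma 5 it preserves the first for large $v_0$. Schauder's theorem gives a solution.

Lemma 5 also shows that all solutions lie in one such compact set. Hence $|m|$ and $v$ are bounded over all solutions, locally uniformly in the parameters. ∎

The idea behind the spectral bound goes back to Hertz, Grinstein and Solla [10]: a critical loop would amplify white noise into infinite power. We cannot assume that correlations decay, so we make the argument at all frequencies at once. A signal that has gone around the loop $k$ times is spread over a time of order $k$, and we exploit the divergence of $\sum1/k$.

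*Proof of the spectral bound.* Fix a solution and take $\sigma^2=\frac12\min D_\alpha$. Norms of families include a supremum over $\alpha$. By (2) and Lemma 3, $\|S\|_*\le C$.

Let $s_\alpha$ be the density of the absolutely continuous part of $S_\alpha$. For a level $M\ge\sigma^2$, chosen below, put

$$S^M=\min(s,M),\qquad\nu=S-S^M.$$

Take $\bar\chi$ from Lemma 4 for this splitting. Define a positive linear map on families of spectra by

$$(\mathcal L\mu)[f]=\mathcal K\bigl(E\mu[\bar\chi f]\bigr).$$

Its powers have the form $(\mathcal L^k\mu)[f]=\mathbb E_k\,\mu[T_kf]$. Here $T_k$ is a product of $k$ independent response operators, and $\mathbb E_k$ averages over them and integrates their column labels against $\mathcal K$. By (9) and Jensen's inequality,

$$\mathbb E_k\|e^\varphi T_kf\|^2\le C_1^k\|e^\varphi f\|^2 \tag{13}$$

for $\kappa$-Lipschitz $\varphi$. We take $C_1\ge2$. Neither $C_1$ nor the constants $C$ below depend on $M$.

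Equations (3) and (11) give

$$\nu\le\mathcal L\nu+CM,\qquad\sigma^2+\mathcal LS^M\le S. \tag{14}$$

For the second inequality, note that $\mathcal LS^M\le C_1M$ has no atom at 0.

*Step 1: repeated passages of white noise are summable.* Given $n$, choose $M=\sigma^2C_1^{n+1}$. For $l\le n$, the spectra $h_l=\sigma^2\sum_{k=0}^l\mathcal L^k1$ are at most $M$. Clearly $h_0\le S^M$. If $h_l\le S^M$ with $l<n$, then (14) gives $h_{l+1}\le S$, and hence $h_{l+1}\le S^M$. Thus

$$\sum_{k=0}^n\mathcal L^k1\le S/\sigma^2. \tag{15}$$

*Step 2: arbitrary spectra.* Choose $A\ge1$ with $C_1e^{-\kappa A}\le\frac12$. Splitting the sum in (10) at $|j|=Ak$ gives

$$\mu[h]\le C\|\mu\|_*\bigl(k\|h\|^2+e^{-2\kappa Ak}\|e^{\kappa|t|}h\|^2\bigr).$$

Apply this to $h=T_kf$, with $f$ supported in $[0,1]$. By (13),

$$(\mathcal L^k\mu)[f]\le C\|\mu\|_*\bigl(k(\mathcal L^k1)[f]+2^{-k}\|f\|^2\bigr).$$

Dividing by $k$, summing, and using (15), we obtain

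$$\Bigl\|\sum_{k=1}^n\frac{\mathcal L^k\mu}k\Bigr\|_*\le C\|\mu\|_*. \tag{16}$$

*Step 3: flat spectra.* For $i<j$, Cauchy–Schwarz and (13) with $\varphi=\pm\kappa t$ give

$$\Bigl|\mathbb E_k\int(T_kf_i)(T_kf_j)\,dt\Bigr|\le CC_1^ke^{-\kappa(j-i)}\|f_i\|\|f_j\|.$$

Expand $f=\sum_jf_j$. Using this bound when $|i-j|>Ak$, and Cauchy–Schwarz otherwise, we get

$$(\mathcal L^k1)[f]\le Ck\sum_j(\mathcal L^k1)[f_j]+C2^{-k}\|f\|^2.$$

Since $\sum_jS[f_j]\le C\|f\|^2$, Equation (15) implies

$$\sum_{k=1}^n\frac{\mathcal L^k1}k\le C. \tag{17}$$

*Step 4: contraction.* Let $H_n=\sum_{k=1}^n1/k$ and $\mathcal A=H_n^{-1}\sum_{k=1}^n\mathcal L^k/k$. The constants in (16) and (17) do not depend on $n$. We can therefore fix $n$, and with it $M$, so that

$$\|\mathcal A\mu\|_*\le\tfrac12\|\mu\|_*,\qquad\mathcal A1\le\tfrac12 .$$

Iterating the first inequality of (14) gives $\nu\le\mathcal L^k\nu+M'$ for all $k\le n$, with a finite constant $M'$. Averaging over $k$ gives $\nu\le\mathcal A\nu+M'$, and so $\nu\le\mathcal A^l\nu+2M'$ for every $l$. Since $\|\mathcal A^l\nu\|_*\to0$, we conclude that $S\le M+2M'$.

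Lemma 4 with $\nu=0$ now bounds the density of $\Sigma$. In particular $\Sigma$ has no atom at 0, so (3) holds on the whole line and $q=\mathcal K\,ER(\zeta)^2$. Finally, $r_\alpha\ge E(V_0-1)_+$ is bounded away from zero, so $F_\alpha(T)$ is bounded. ∎

### 4.2 Tuning of individual neurons

Define

$$F^*=\sup_\alpha\limsup_{T\to\infty}F_\alpha(T),\qquad\beta=\max_a\frac{\sum_bG_{ab}\bar r_b}{D_a}.$$

The number $\beta$ compares the recurrent and external noise intensities that Poisson firing would produce.

**Theorem 2.** *Every solution satisfies*

$$\lambda\le\frac{\beta F^*}{1+\beta F^*}<1. \tag{18}$$

*For every solution, exactly one covariance kernel satisfies (5), and two trials with the same stimulus give the same rate. Moreover,*

$$E\bigl(\rho_\alpha(\phi)-\rho_\alpha(\psi)\bigr)^2\le C|\phi-\psi|^2.$$

*The tuning curve has a version that is almost surely absolutely continuous, with finite mean-square slope.*

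We first control how the rate function depends on the column.

**Lemma 6.** *For each $a$, $R_\alpha(z)$ is a Lipschitz function of $(x,z)\in[-1,1]\times\mathbb R$.*

*Proof.* By (3), the dynamic noises for all $x$ can be realized together as

$$\sigma\dot B+\sqrt{D_\alpha-\sigma^2}\,\dot B'+\sqrt{1+\gamma x}\;Y^++\sqrt{1-\gamma x}\;Y^-,$$

where the four processes are independent and do not depend on $x$. The coefficients are Lipschitz in $x$.

Start two neurons from 0 at time 0, with parameters $(x,z)$ and $(x',z')$ at distance $\delta$. Then $|U_t-U_t'|\le\delta H_t$, where

$$H_t=C\sup_se^{-|t-s|}\bigl(1+|V_s'|+|V_s^+|+|V_s^-|\bigr)$$

and $V',V^\pm$ are the filtered versions of $\dot B',Y^\pm$. The process $H$ is stationary, integrable and independent of $B$, and $|\dot H|\le H$. Put $h=\dot H+H$. Adding the current $\delta h$ raises $U_t$ by $\delta(H_t-e^{-t}H_0)$, so Lemma 1 gives

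$$N_T'\le N_T[I+\delta h]+\lceil\delta H_0\rceil .$$

Lemma 1 also shows that resampling $dB$ on one unit interval changes $N_T$ by an amount with bounded second moment, whatever the rest of the input is. Conditionally on everything but $B$, the Cameron–Martin formula therefore gives

$$\partial_\delta EN_T[I+\delta h]=\sigma^{-1}\sum_{k=0}^{T-1}E\Bigl[N_T[I+\delta h]\int h_k\,dB\Bigr]\le C\sum_{k=0}^{T-1}\|h_k\|.$$

Average over the remaining input, divide by $T$, and let $T\to\infty$. Exchanging the two neurons completes the proof. ∎

*Proof of Theorem 2.* Put $e_\alpha=S_\alpha[1_{[0,T]}]/T$. This is bounded above and away from zero, uniformly in $T$, and $e=D+\mathcal K(rF(T))$.

Apply Lemma 4 with $\nu=0$. The Fejér kernel concentrates at $\omega=0$ and $S$ has a bounded density. Hence $r_\alpha F_\alpha(T)\ge g_\alpha e_\alpha-o(1)$ as $T\to\infty$. The errors are bounded by Lemma 6, so dominated convergence gives, uniformly in $\alpha$,

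$$\mathcal K(ge)\le e-D+o(1).$$

By (4), $(\mathcal Kr)_\alpha=(1+\epsilon x)\sum_bG_{ab}\bar r_b\le\beta D_\alpha$. This is the observation of [1] that the high-frequency noise is tuned like the external input. It implies $e\le(1+\beta F^*)D+o(1)$. Thus, for any $\lambda_1>\beta F^*/(1+\beta F^*)$ and large $T$,

$$\mathcal K(ge)\le\lambda_1e. \tag{19}$$

This proves (18). We fix such an $e$, with $\lambda_1<1$.

Now fix $\phi$ and $\psi$. Let $\Psi_\alpha(Q)=E[R_\alpha^\phi(\zeta)R_\alpha^\psi(\zeta')]$ for a centered Gaussian pair with variances $q_\alpha^\phi,q_\alpha^\psi$ and covariance $Q$. Gaussian integration by parts gives

$$\Psi'(Q)=E\bigl[(R^\phi)'(\zeta)\,(R^\psi)'(\zeta')\bigr],\qquad0\le\Psi'\le\sqrt{g^\phi g^\psi}. \tag{20}$$

By Cauchy–Schwarz and Theorem 1, the map $Q\mapsto\mathcal K\Psi(Q)$ preserves the set $|Q|\le\sqrt{q^\phi q^\psi}$. By Cauchy–Schwarz and (19),

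$$\mathcal K\sqrt{g^\phi g^\psi e^\phi e^\psi}\le\lambda_1\sqrt{e^\phi e^\psi}.$$

The map is therefore a contraction in the norm $\sup_\alpha|Q_\alpha|/\sqrt{e^\phi_\alpha e^\psi_\alpha}$, and it has a unique fixed point.

The iterates starting from $\sqrt{q^\phi q^\psi}$ are positive semidefinite kernels in $(\phi,\psi)$, so their limit is a covariance kernel. For $\phi=\psi$, the unique fixed point is $q^\phi$. The static inputs of two trials therefore coincide, and so do their rates.

For continuity, put $d_\alpha=E(\zeta_\alpha(\phi)-\zeta_\alpha(\psi))^2$. For a centered Gaussian pair with common variance $q^\phi$, the Hermite expansion and the inequality $1-t^k\le k(1-t)$ on $[-1,1]$ give

$$E\bigl(R^\phi(\zeta)-R^\phi(\tilde\zeta)\bigr)^2\le g^\phi\,E(\zeta-\tilde\zeta)^2.$$

Take $\zeta=\zeta(\phi)$ and $\tilde\zeta=\sqrt{q^\phi/q^\psi}\,\zeta(\psi)$. Since $q$ is positive and affine in $x$, Lemma 6 yields

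$$\bigl(E(\rho(\phi)-\rho(\psi))^2\bigr)^{1/2}\le\sqrt{g^\phi d}+C|\phi-\psi|.$$

By (5), $d=\mathcal K\,E(\rho(\phi)-\rho(\psi))^2$. Minkowski's inequality and (19) then give

$$(1-\sqrt{\lambda_1})\,\sup_\alpha\sqrt{d_\alpha/e^\phi_\alpha}\le C|\phi-\psi|.$$

Thus $\phi\mapsto\rho_\alpha(\phi)$ is a Lipschitz curve in the Hilbert space of square-integrable random variables. It is the integral of its bounded derivative, and Fubini's theorem gives the absolutely continuous version. ∎

### 4.3 Tuning in the white-noise approximation

The approximation of Amit and Brunel [4] keeps (4), but replaces (2) by

$$S=D+\mathcal Kr\quad\text{(a flat spectrum)},\qquad q=\mathcal K\,ER(\zeta)^2. \tag{21}$$

Solutions exist by the argument of Section 4.1. One restricts $\mathcal C$ to nonnegative combinations of $1$ and $e^{-|t|}$, and replaces $Ew_0w_t$ by $ER(\zeta)^2+\frac12re^{-|t|}$. The rate function is now given by Siegert's formula [11], and is smooth in $(x,z)$.

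**Theorem 3.** *There is a constant $G_*$, depending only on $\epsilon$ and $\gamma$, with the following property. Fix all $G_{ab}\ge G_*$, and let $\bar r_a$ and $D_a$ be proportional to a contrast $c$. For large $c$, every solution of (4) and (21) has $\lambda>1$. Every corresponding solution of (5) satisfies, at every $\phi$,*

$$\liminf_{\psi\to\phi}\ \sum_a\bigl\langle E(\rho(\phi)-\rho(\psi))^2\bigr\rangle_a>0 .$$

*Proof.* We have $S=O(c)$. Let $v$ be the maximum of the variances of $V_\alpha$ and the numbers $(1+\bar r_a)^2$. Lemma 5 gives $v\le Cc^2+Cc^{1/2}v^{3/4}$, so $v=O(c^2)$. Since also $q\ge\mathcal K(r^2)$, every $q_\alpha$ is of order $c^2$.

Put $y=m+\zeta$ and $p=P(y>0)$. Applying (8) conditionally on $\zeta$ gives

$$|R-y_+|\le C\sqrt c,\qquad Ry_-\le Cc.$$

Hence $R^2\le Ry+Cc+C\sqrt c\,R$, and $E[R\zeta]=qp+O(c^{3/2})$. Therefore

$$q\le\mathcal K(pq)+\mathcal K(mr)+O(c^{3/2}). \tag{22}$$

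Divide the half-line $y>0$ into intervals of length $c^{3/4}$. On each interval the mean of $R'$ is $1-o(1)$, so the mean of $R'^2$ is at least $1-o(1)$. The Gaussian density has width of order $c$, so summing over the intervals gives $g\ge p-o(1)$ uniformly.

Suppose $\lambda\le1$. Since $\lambda\ge\min_\alpha(\mathcal Kg)_\alpha$, we get $\langle p\rangle_b\le2/((1-\gamma)G_*)$ for large $c$. Let $s_0=\min\sqrt q$. We have $p>1/7$ wherever $m+s_0\ge0$, so this set has small angular measure when $G_*$ is large.

In each population, the affine function $m+s_0$ is thus either negative throughout, or nonnegative only close to one endpoint $x=\pm1$. For a suitable $G_*(\epsilon,\gamma)$, it follows that

$$m(x_*)\le-s_0,\qquad\max m_+\le\tfrac14(1-\gamma)|m(x_*)|.$$

Balance gives $\langle m_-r\rangle_b\ge-\langle mr\rangle_b=|m(x_*)|\bar r_b$. Therefore

$$\mathcal K(mr)\le\sum_bG_{ab}\bigl(2\langle m_+r\rangle_b-(1-\gamma)\langle m_-r\rangle_b\bigr)\le-\tfrac12(1-\gamma)s_0\sum_bG_{ab}\bar r_b .$$

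The right side is negative and of order $c^2$. By (22), $\mathcal K(gq)\ge(1+\delta)q$ for some $\delta>0$ and large $c$. This contradicts $\lambda\le1$.

Now fix such a solution and a solution of (5). For $\psi\ne\phi$, put $d=\sqrt{q^\phi q^\psi}-Q(\phi,\psi)$. Cauchy–Schwarz gives

$$\mathcal K\Psi\bigl(\sqrt{q^\phi q^\psi}\bigr)<\sqrt{q^\phi q^\psi}.$$

The inequality is strict because equality would make $r^\phi$ and $r^\psi$ proportional, whereas $\langle r^\phi e^{2i\theta}\rangle_a=x_*\bar r_ae^{2i\phi}$. Hence $d>0$ and $d>\mathcal K(\tilde gd)$, where $\tilde g$ is the mean of $\Psi'$ between $Q$ and $\sqrt{q^\phi q^\psi}$. Since $d$ is continuous in $\theta$, the operator $h\mapsto\mathcal K(\tilde gh)$ has spectral radius at most 1.

If the limit inferior in the theorem vanished, then by (5) we would have $d\to0$ along a sequence $\psi\to\phi$. Here $R'$ is continuous, and it is bounded by the proof of Lemma 6. So (20) would give $\tilde g\to g$ boundedly. For the positive Perron eigenfunction $h$ belonging to $\lambda$, we would then have $\mathcal K(\tilde gh)\to\lambda h$ uniformly. As $\lambda>1$, this is a contradiction. ∎

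## 5. Discussion

In the mean field theory with noisy input, the self-consistent irregularity of the firing is what makes single-neuron tuning reproducible. Slow noise and small changes of stimulus travel around the same loop. Self-consistency of the noise forces the loop gain below 1, and this makes the tuning curves continuous. The white-noise approximation removes that constraint, and Theorem 3 shows that the resulting error can be qualitative. Inequality (18) relates Fano factors to the slopes of single-neuron rate functions and could be tested in simulations.

Related results were known for other neuron models or under approximations. Tuning heterogeneity in balanced rings was calculated for binary neurons by van Vreeswijk and Sompolinsky [8], and for Gauss–Rice neurons with Poisson-like input by Soltanipour *et al.* [12]. The divergence of slow noise was used to argue against spin-glass order in asymmetric networks in [10, 13]. Kadmon and Sompolinsky [14] found that Poisson spiking smooths the transition to chaos of rate networks. Wieland *et al.* [5] found a smoothed transition for neurons with a leak and a refractory period. Van Meegen and van Albada [15] gave an approximate solution of the colored-noise equations in the fluctuation-driven regime.

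To our knowledge, the proofs of existence, of bounded spectra and of unique continuous tuning curves are new for the full equations with threshold and reset. Decay of correlations was part of the ansatz in [2]. Here the absence of persistent oscillations and of any other singular dynamic spectrum is a conclusion, valid for every stationary solution.

The results have limits. We have not derived the mean-field equations from a finite network, and we do not claim that their population solution is unique or dynamically stable. Our bound on the Fano factor is far too large to be used quantitatively, and it is not uniform as $D_a\to0$. The strictly constant external input used in the computations of [1] is therefore not covered. Extending the proof to that case would require showing that the spikes themselves supply the white source term in (14).

## References

[1] Lerchner A, Sterner G, Hertz J and Ahmadi M 2004 Mean field theory for a balanced hypercolumn model of orientation selectivity in primary visual cortex, arXiv:q-bio/0403037

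[2] Hertz J, Lerchner A and Ahmadi M 2004 Mean field methods for cortical network dynamics, arXiv:q-bio/0402023

[3] van Vreeswijk C and Sompolinsky H 1998 *Neural Comput.* **10** 1321

[4] Amit D J and Brunel N 1997 *Network* **8** 373

[5] Wieland S, Bernardi D, Schwalger T and Lindner B 2015 *Phys. Rev. E* **92** 040901

[6] Ostojic S 2014 *Nat. Neurosci.* **17** 594

[7] Engelken R, Farkhooi F, Hansel D, van Vreeswijk C and Wolf F 2016 *F1000Research* **5** 2043

[8] van Vreeswijk C and Sompolinsky H 2005 Irregular activity in large networks of neurons, in *Methods and Models in Neurophysics* (Elsevier)

[9] Hairer M and Mattingly J C 2011 Yet another look at Harris' ergodic theorem for Markov chains, in *Seminar on Stochastic Analysis, Random Fields and Applications VI* (Birkhäuser)

[10] Hertz J A, Grinstein G and Solla S A 1986 *AIP Conf. Proc.* **151** 212

[11] Siegert A J F 1951 *Phys. Rev.* **81** 617

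[12] Soltanipour M, Treue S and Wolf F 2025 Emergent tuning heterogeneity in cortical circuits is sensitive to cellular neuronal dynamics, arXiv:2511.03502

[13] Crisanti A and Sompolinsky H 1987 *Phys. Rev. A* **36** 4922

[14] Kadmon J and Sompolinsky H 2015 *Phys. Rev. X* **5** 041030

[15] van Meegen A and van Albada S J 2019 A microscopic theory of intrinsic timescales in spiking neural networks, arXiv:1909.01908
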